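# Invexity of output kernel learning by direct expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the output kernel learning objective of Dinuzzo, Ong, Gehler and Pillonetto is invex, so that its local minimizers with positive definite output kernel are global. Earlier proofs pass to new variables, show that an auxiliary function is jointly convex, and carry the conclusion back. We expand the objective once, in the original variables. The expansion displays both the derivative and the inequality that defines invexity, with a remainder made of three squared norms. The input kernel matrix may be singular, and no result from convex analysis is used. Finally, we describe what the same identity says about other losses and about singular output kernels.

## 1. Introduction

Kernel methods for problems with several outputs need a measure of similarity between the outputs as well as between the inputs. Output kernel learning (Dinuzzo et al., 2011) estimates this similarity from the data, as a positive semidefinite matrix that is optimized together with the predictor. The objective is not convex. The main theorem of that work, Theorem 3.3, states that it is invex wherever the output kernel is positive definite, which rules out spurious local minimizers in that region.

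The original proof builds an auxiliary functional from pseudo-inverses and proves it convex by a generalized Schur complement lemma. The simplest previous proof known to us is due to Ciliberto et al. (2015). It combines an invertible change of variables, the joint convexity of a matrix fractional function, and the fact that smooth reparametrizations of convex functions are invex. Related convex formulations appear in (Argyriou et al., 2008; Zhang & Yeung, 2010; Jawanpuria et al., 2015).

Our proof needs none of these three ingredients. The objective is a polynomial, and its increment between two points consists of a linear part, three squared norms, and one cross term. The cross term is linear in the gradient, and the definition of invexity allows any such term to be absorbed into the linear part.

The paper makes two contributions. First, we prove the theorem in full by checking the definition of invexity directly (Section 3). Second, we show that the same computation covers convex differentiable losses and penalties, and gives an optimality certificate for output kernels of any rank (Section 4).

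## 2. The output kernel learning problem

This section fixes the notation and gives the two definitions needed to state the theorem.

### 2.1. Matrix notation

We write $\mathbb{S}^m$ for the real symmetric matrices of order $m$, and $\mathbb{S}^m_+$ and $\mathbb{S}^m_{++}$ for the positive semidefinite and positive definite ones. All inner products and norms are Frobenius: $\langle \mathbf{A},\mathbf{B}\rangle=\operatorname{tr}(\mathbf{A}^T\mathbf{B})$ and $\|\mathbf{A}\|^2=\langle \mathbf{A},\mathbf{A}\rangle$. The derivative of $f$ at $x$ in the direction $v$ is $df(x)[v]=\langle\nabla f(x),v\rangle$.

### 2.2. Regularized risk

Fix a parameter $\lambda>0$, a matrix of outputs $\mathbf{Y}\in\mathbb{R}^{\ell\times m}$, and an input kernel matrix $\mathbf{K}\in\mathbb{S}^\ell_+$ of any rank. For an output kernel $\mathbf{L}$ and coefficients $\mathbf{C}\in\mathbb{R}^{\ell\times m}$, the objective is

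$$
Q(\mathbf{L},\mathbf{C})=\frac{\|\mathbf{Y}-\mathbf{KCL}\|^2}{2\lambda}+\frac{\langle \mathbf{C}^T\mathbf{KC},\mathbf{L}\rangle}{2}+\frac{\|\mathbf{L}\|^2}{2}. \tag{1}
$$

It is defined for every $\mathbf{L}\in\mathbb{S}^m$, and is to be minimized over $\mathbb{S}^m_+\times\mathbb{R}^{\ell\times m}$.

### 2.3. Invex functions

The following notion goes back to Hanson (1981).

**Definition 2.1** (Invex function)**.** *A differentiable real function $f$ on an open subset $\mathcal{A}$ of a Euclidean space $\mathcal{E}$ is invex if some map $\eta:\mathcal{A}\times\mathcal{A}\to\mathcal{E}$ satisfies*

$$
f(x')-f(x)\ \ge\ df(x)[\eta(x',x)],\qquad \forall x,x'\in\mathcal{A}.
$$

We take $\mathcal{E}=\mathbb{S}^m\times\mathbb{R}^{\ell\times m}$. The gradient in $\mathbf{L}$ will be paired only with symmetric matrices, so the result is the same if that gradient is computed over all square matrices.

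## 3. A direct proof

We first prove the theorem, and then compare the argument with the earlier ones.

### 3.1. The objective is invex

**Theorem 3.1.** *The function $Q$ is invex on $\mathbb{S}^m_{++}\times\mathbb{R}^{\ell\times m}$, with*

$$
\eta\big((\mathbf{L}',\mathbf{C}'),(\mathbf{L},\mathbf{C})\big)=\big(\mathbf{L}'-\mathbf{L},\ (\mathbf{C}'-\mathbf{C})\,\mathbf{L}'\mathbf{L}^{-1}\big).
$$

*Every stationary point in this set, and hence every local minimizer in it, minimizes $Q$ over all of $\mathbb{S}^m_{+}\times\mathbb{R}^{\ell\times m}$.*

*Proof.* Fix $(\mathbf{L},\mathbf{C})\in\mathcal{E}$ and let $\mathbf{R}=(\mathbf{Y}-\mathbf{KCL})/\lambda$. Move to any point $(\mathbf{L}',\mathbf{C}')=(\mathbf{L}+\mathbf{U},\mathbf{C}+\mathbf{V})$ of $\mathcal{E}$. The product $\mathbf{KCL}$ changes by $\mathbf{W}=\mathbf{KCU}+\mathbf{KVL}'$. Expanding the squares, and using the symmetry of $\mathbf{K}$ and $\mathbf{L}'$, the three terms of (1) change by

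$$
\begin{array}{lll}
-\langle \mathbf{C}^T\mathbf{KR},\mathbf{U}\rangle & -\ \langle \mathbf{KR},\mathbf{VL}'\rangle & +\ \frac{1}{2\lambda}\|\mathbf{W}\|^2,\\[6pt]
\frac12\langle \mathbf{C}^T\mathbf{KC},\mathbf{U}\rangle & +\ \langle \mathbf{KC},\mathbf{VL}'\rangle & +\ \frac12\langle \mathbf{V}^T\mathbf{KV},\mathbf{L}'\rangle,\\[6pt]
\langle \mathbf{L},\mathbf{U}\rangle & & +\ \frac12\|\mathbf{U}\|^2,
\end{array}
$$

respectively. Adding up each column gives

$$
Q(\mathbf{L}',\mathbf{C}')-Q(\mathbf{L},\mathbf{C})=\langle \mathbf{A},\mathbf{U}\rangle+\langle \mathbf{B},\mathbf{VL}'\rangle+\rho, \tag{2}
$$

where $\mathbf{A}=\mathbf{L}+\frac12\mathbf{C}^T\mathbf{KC}-\mathbf{C}^T\mathbf{KR}$ and $\mathbf{B}=\mathbf{K}(\mathbf{C}-\mathbf{R})$ depend only on $(\mathbf{L},\mathbf{C})$, and $\rho$ is the sum of the last column. Both $\rho$ and $\mathbf{VL}'-\mathbf{VL}=\mathbf{VU}$ are $O(\|\mathbf{U}\|^2+\|\mathbf{V}\|^2)$ as $(\mathbf{U},\mathbf{V})\to0$. Hence (2) also gives the derivative:

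$$
dQ(\mathbf{L},\mathbf{C})[\mathbf{U},\mathbf{V}]=\langle \mathbf{A},\mathbf{U}\rangle+\langle \mathbf{B},\mathbf{VL}\rangle,\qquad\forall(\mathbf{U},\mathbf{V})\in\mathcal{E}. \tag{3}
$$

Now let $\mathbf{L}\in\mathbb{S}^m_{++}$ and $\mathbf{L}'\in\mathbb{S}^m_+$. Then $\rho\ge0$, because $\langle \mathbf{V}^T\mathbf{KV},\mathbf{L}'\rangle=\|\mathbf{K}^{1/2}\mathbf{V}(\mathbf{L}')^{1/2}\|^2$. Comparing (2) with (3), we obtain

$$
Q(\mathbf{L}',\mathbf{C}')-Q(\mathbf{L},\mathbf{C})\ \ge\ dQ(\mathbf{L},\mathbf{C})[\mathbf{U},\mathbf{VL}'\mathbf{L}^{-1}].
$$

This is the inequality of Definition 2.1 with the stated $\eta$. At a stationary point its right-hand side is zero, which proves the second claim. □

### 3.2. Relation to earlier proofs

Dinuzzo et al. (2011) introduce the variable $\mathbf{Z}=\mathbf{KCL}$ and an extended-valued functional involving the pseudo-inverse of $\mathbf{K}$. They prove its convexity by vectorization and the Schur complement lemma of Albert (1969). They then transfer stationary points by a projection onto the nullspace of $\mathbf{K}$, and conclude with the characterization of invex functions by their stationary points (Ben-Israel & Mond, 1986).

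Ciliberto et al. (2015, Section 3.1) avoid the nullspace by using $\Phi(\mathbf{L},\mathbf{C})=(\mathbf{L},\mathbf{CL})$. After the objective has been rewritten in terms of $\boldsymbol{\Theta}=\mathbf{CL}$, their argument rests on two results, each of which needs its own proof. One is the joint convexity of $\operatorname{tr}(\mathbf{L}^{-1}\boldsymbol{\Theta}^T\mathbf{K}\boldsymbol{\Theta})$. The other is that a differentiable convex function composed with a diffeomorphism is invex. In Section 3.1, the single expansion (2) replaces the rewriting and both results. No function is shown to be convex, no matrix inverse is differentiated, and the only inequality used is that a squared norm is nonnegative.

Two links with earlier work deserve credit. Our $\eta$ agrees with what the formula $d\Phi(x)^{-1}[\Phi(x')-\Phi(x)]$ of Craven (1981) gives for the map of Ciliberto et al.; see (Nishioka, 2025, Section 4.4) for that formula. Also, the middle term of $\rho$ is a matrix version of the square behind the classical inequality $z^T\mathbf{H}^{-1}z\ge 2c^Tz-c^T\mathbf{H}c$ for positive definite $\mathbf{H}$. The proof uses neither fact, since both $\eta$ and the square are read off from (2).

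## 4. Consequences of the expansion

The proof of Theorem 3.1 is complete and does not depend on this section. We record two by-products.

### 4.1. Other losses and penalties

Replace the first and last terms of (1) by $f(\mathbf{KCL})$ and $\Omega(\mathbf{L})$, where $f$ and $\Omega$ are convex and differentiable on $\mathbb{R}^{\ell\times m}$ and $\mathbb{S}^m_{++}$, respectively. In the first row of the expansion take $\mathbf{R}=-\nabla f(\mathbf{KCL})$. In the third row replace $\langle\mathbf{L},\mathbf{U}\rangle$ by $\langle\nabla\Omega(\mathbf{L}),\mathbf{U}\rangle$.

The last entries of these two rows become first-order Taylor remainders. They are nonnegative by convexity, and $o(\|\mathbf{U}\|+\|\mathbf{V}\|)$ by differentiability. Therefore (2), (3) and $\rho\geq0$ still hold on $\mathbb{S}^m_{++}\times\mathbb{R}^{\ell\times m}$, and the new objective is invex there with the same $\eta$. This recovers the general invexity statement of Ciliberto et al. (2015).

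### 4.2. Singular output kernels

The restriction to positive definite $\mathbf{L}$ in Theorem 3.1 cannot be dropped. For $m=\ell=1$ and $\mathbf{K}=\mathbf{Y}=\lambda=1$,

$$
Q(L,C)=\tfrac12+\tfrac12LC(C-2)+\tfrac12L^2(1+C^2).
$$

This is at least $1/2$ whenever $L\ge0$ and $C\ge2$. So $(0,3)$, where $Q=1/2$, is a local minimizer over $\mathbb{S}^1_+\times\mathbb{R}$. It is not global, since $Q(1/4,1)=7/16$.

Identity (2), however, contains no inverse. It remains valid for singular $\mathbf{L}$, where $\Phi$ is not invertible, and yields the following bound.

**Corollary 4.1.** *Let $\mathbf{L}\in\mathbb{S}^m_+$, let $\mathbf{C}$ solve $\mathbf{KCL}+\lambda\mathbf{C}=\mathbf{Y}$, and put $\mathbf{P}=\frac12\mathbf{C}^T\mathbf{KC}-\mathbf{L}$. Then*

$$
Q(\mathbf{L},\mathbf{C})-\inf_{\mathbb{S}^m_+\times\mathbb{R}^{\ell\times m}}Q\ \le\ \tfrac12\|\mathbf{P}\|^2 .
$$

*Proof.* The hypothesis says that $\mathbf{R}=\mathbf{C}$, so $\mathbf{B}=\mathbf{0}$ and $\mathbf{A}=-\mathbf{P}$. For $\mathbf{L}'\in\mathbb{S}^m_+$ we have $\rho\ge\frac12\|\mathbf{U}\|^2$, and (2) gives

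$$
Q(\mathbf{L}',\mathbf{C}')-Q(\mathbf{L},\mathbf{C})\ \ge\ -\langle\mathbf{P},\mathbf{U}\rangle+\tfrac12\|\mathbf{U}\|^2\ \ge\ -\tfrac12\|\mathbf{P}\|^2. \qquad\square
$$

The matrices $\mathbf{C}$ and $\mathbf{P}$ are those computed in lines 3 and 5 of Algorithm 1 of Dinuzzo et al. (2011). Up to normalization, $\mathbf{P}=\mathbf{0}$ is the primal-dual relation that Jawanpuria et al. (2015) obtain by Fenchel duality, and the bound can be read as a duality gap.

## 5. Conclusions

We proved the invexity theorem for output kernel learning by expanding the objective in its original variables. One polynomial identity supplies the derivative, an explicit map $\eta$, and a nonnegative remainder, so no convex reformulation is needed. The same expansion handles other convex differentiable losses and penalties, and certifies optimality for output kernels of any rank.
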